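# LEARNING LOW-RANK LANGUAGE MODELS FROM ONE ROUND OF BRANCHING FUTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decode-time length predictors can be trained on *branching futures*, that is, several continuations sampled from one prefix. Their existing analysis treats such data as a way to reduce label noise when good features are already given. We show that branching changes what can be learned efficiently. Every low-rank language model, including every hidden Markov model, can be learned to KL error $\varepsilon$ from **one non-adaptive round of branching at prefixes the model itself generates**. The running time is polynomial in the rank, response cap, vocabulary size, and $1/\varepsilon$. No features, token probabilities, or conditioning assumptions are needed, and the learned model yields prefix-conditioned remaining-length distributions. The previous polynomial-time algorithm for this class, due to Liu and Moitra, uses adaptive queries at prefixes of the learner's choosing. We also show that two futures per prefix suffice for polynomial time at any fixed rank. With one future, length prediction at rank two is as hard as learning parities with noise.

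## 1 INTRODUCTION

Serving systems for large language models (LLMs) use forecasts of remaining response length to order requests and manage memory (Shahout et al., 2025). An ordinary training trajectory shows the forecaster a single outcome at each prefix. BranD (Anonymous, 2027) therefore samples several continuations from selected prefixes, and similar data are used to train process reward models (Wang et al., 2024).

The analysis of BranD gives the exact effect of these continuations on ridge regression with frozen features. In that setting, branching reduces variance. The analysis does not cover representation learning, and it does not say whether branching offers anything that more ordinary trajectories could not.

Learning theory suggests where to look. Hidden Markov models (HMMs) are cryptographically hard to learn from ordinary trajectories (Kearns et al., 1994; Mossel & Roch, 2006), and spectral methods need conditioning assumptions (Hsu et al., 2012). Kakade et al. (2023) allowed the learner to request continuations of arbitrary prefixes and obtained an efficient algorithm under a fidelity assumption. Liu & Moitra (2025) removed that assumption for all low-rank models. Their learner chooses its own prefixes, and its queries depend on earlier answers. A branching data set is much weaker: the model chooses the prefixes, and all sampling ends before learning starts. *Does such a data set already remove the computational barrier?*

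We prove that it does. Our algorithm, *BAckward learning with REsidual tests* (BaRe), has three components:

1. *Backward scoring* estimates how well a future matches each prefix, moving from the last token to the first.
2. *Entropic fitting* rewrites these scores in terms of statistics that can be measured by branching.
3. *Residual tests* turn the errors of that fit into new statistics.

The main step shows that, after a few repetitions, the fit adds almost no log-loss. This holds even if the statistics miss part of the model's state. Errors therefore add across tokens instead of multiplying.

## 2 PROBLEM FORMULATION

**Remaining-Length Prediction.** Fix a prompt and a decoding configuration. A finite prompt set can be handled by encoding the prompt as the first token. Responses have at most $C$ tokens from a vocabulary $\Sigma$. Padding with EOS gives a distribution $P$ on $\Sigma^C$.

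At *age* $t$, a response splits into a prefix $v\in\Sigma^t$ and a future $f\in\Sigma^{C-t}$, with marginal laws $\mu_t$ and $\nu_t$. For an active prefix, the remaining length $R(f)$ is the position of the first EOS in $f$, or $C-t$ if there is none. Let $p^\star(\cdot\mid v)$ be its conditional law and $F_v$ its CDF. As in BranD, the risk of a predictor under an evaluation distribution $Q$ is

$$\mathcal E_Q=\mathbb E_{v\sim Q}\sum_{r=0}^{C-1}\big(\widehat F(r\mid v)-F_v(r)\big)^2. \tag{1}$$

**Rank.** On the supports of $\mu_t$ and $\nu_t$, define the likelihood ratio

$$\ell_f(v)=\frac{P(f\mid v)}{\nu_t(f)}.$$

Let $\sigma_{t,1}\ge\sigma_{t,2}\ge\cdots$ be the singular values of the matrix $\sqrt{\mu_t(v)}\,\ell_f(v)\sqrt{\nu_t(f)}$. They are the canonical correlations between prefix and future, so they lie in $[0,1]$. We say that $P$ has *$\zeta$-rank at most $S$* if

$$\sum_{j>S}\sigma_{t,j}^2\le\zeta^2\qquad\text{for every }t.$$

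For $\zeta=0$, this says that every matrix $P(f\mid v)$ has rank at most $S$, and we simply say *rank*. Every $S$-state HMM has this property, even with time-varying transitions. The nonzero singular values may be arbitrarily small.

**Learning from Branching Futures.** An *$(n,m)$-branching sample* contains, independently for each age $t<C$, a set of $n$ independent prefixes from $\mu_t$ and $m$ independent continuations of each. It costs $Cn(m+1)$ generation calls. The learner sees only tokens and makes no further queries. We count arithmetic operations and logarithms at unit cost.

**Key Challenge.** Sampled futures typically never repeat, so the matrix $P(f\mid v)$ cannot be inspected directly. The learner must discover informative statistics of the future, and these may depend on all of its tokens. It is natural to build the statistics at age $t$ from a model learned at age $t+1$. A direct perturbation argument then loses a factor at every age, which gives an exponential bound.

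## 3 OUR APPROACH

BaRe outputs a *backward model* $\widehat P$, specified by the probability $\widehat P(o\mid f)$ of a token $o$ given the tokens $f$ that follow it. It runs in stages $t=C-1,\dots,0$. The parameters $\gamma,\lambda,K,B,J$ are set in Appendix B.1.

### 3.1 Backward Scoring

A *test* at age $t$ is a function $g$ from futures to $[-1,1]$. Its mean $\psi_g(v)=\mathbb E[g(f)\mid v]$ can be measured at any branched prefix.

Stage $t$ produces a list of tests $G_t$, with vector of means $\psi_t(v)$. It also produces a procedure that maps a future $f$ to coefficients $c_t(f)$. Together they define the *score*

$$h_t(v,f)=\operatorname{clip}\big(c_t(f)^\top\psi_t(v)\big), \tag{2}$$

where clip truncates to $[\gamma,K]$. The score plays the role of $\ell_f(v)$. We start from $G_C=\{1\}$ and $c_C=1$, so $h_C=1$.

At stage $t$, let $v_1,\dots,v_n$ be the sampled prefixes. Split the continuations of each into equal batches $0,\dots,J$. From batch $0$ of $v_i$, compute two averages for each token $o$:

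- $\widehat p_{io}$, the fraction of continuations that begin with $o$;
- $\widehat\psi_{io}$, the average of $\mathbb 1\{\text{first token}=o\}\,G_{t+1}(\text{remaining tokens})$.

For any future $of$ at age $t$, define

$$a_i(of)=\operatorname{median}\big\{\gamma\widehat p_{io},\ c_{t+1}(f)^\top\widehat\psi_{io},\ K\widehat p_{io}\big\}. \tag{3}$$

This estimates $a^\star(v_i,of)$, where $a^\star(v,of)=P(o\mid v)\,h_{t+1}(vo,f)$. Now set

$$s_t(of)=\gamma+\frac1n\sum_i a_i(of),\qquad Z_t(f)=\sum_{o}s_t(of),\qquad \widehat P(o\mid f)=\frac{s_t(of)}{Z_t(f)}. \tag{4}$$

The target for the new score at $v_i$ is

$$x_i(of)=\gamma+\frac{a_i(of)}{s_t(of)}. \tag{5}$$

### 3.2 Entropic Fitting

The targets (5) are available only at the sampled prefixes. To extend them, we express them through test means. Let

$$\theta(k)=\begin{cases}\log k,&k\ge\gamma,\\ \log\gamma+k/\gamma-1,&k<\gamma,\end{cases}$$

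and let $\Theta$ be an antiderivative of $\theta$. Given a matrix $\Psi$ of measured test means, with one row per prefix, consider the strongly convex objective

$$\Phi(c)=\sum_{i=1}^n\big[\Theta(k_i)-k_i\log x_i\big]+\frac\lambda2\|c\|_2^2,\qquad k=\Psi c. \tag{6}$$

Up to a constant, this is a smoothed and regularized relative entropy of $k$ with respect to $x$. The deterministic routine $\mathrm{Fit}(\Psi,x)$ runs gradient descent from zero until $\|\nabla\Phi\|_2\le\sqrt{\lambda\gamma}$. It returns $c$ and the *residual*

$$z_i=\log x_i-\theta(k_i).$$

If $\Psi$ has no columns, then $k=0$.

### 3.3 Residual Tests

Each coordinate of the residual is a bounded function of the future, so it can itself serve as a test.

> **Algorithm 1: Stage $t$ of BaRe**
>
> 1. Define $\widehat P(o\mid f)$ and $x(\cdot)$ by (3)–(5). Let $\Psi_1$ have no columns.
> 2. For $j=1,\dots,J$:
>    - Define the procedures $(c^j(f),z^j(f))=\mathrm{Fit}(\Psi_j,x(f))$.
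>    - Create the $n$ tests $z^j_1/B,\dots,z^j_n/B$.
>    - Let $(\widehat M_j)_{ii'}$ be the average of $z^j_{i'}/B$ over batch $j$ of $v_i$.
>    - Set $\Psi_{j+1}=[\Psi_j,\widehat M_j]$.
> 3. Choose $j^\star$ minimizing $\operatorname{tr}\widehat M_j$. Let $G_t$ consist of the tests created before iteration $j^\star$, and set $c_t=c^{j^\star}$.

To see why this works, let $M_j$ be the noiseless version of $\widehat M_j$. Its trace controls the log-loss added by the fit. Its rows are nearly orthogonal to the old test means, because they are averages of residuals. Low rank forces some iteration in which its columns are nearly spanned by the old test means. In that iteration $M_j^2\approx0$, so all eigenvalues of $M_j$ are small, and so is its trace.

### 3.4 Theoretical Justification

**Theorem 1 (Learning from one round of branching).** *There is a polynomial $\pi=\pi(S,C,|\Sigma|,1/\varepsilon)$ with the following property. Let $\varepsilon\in(0,1)$, and suppose that $P$ has $(1/\pi)$-rank at most $S$. For suitable $n,m\le\pi$, BaRe takes an $(n,m)$-branching sample, runs in time $\pi$, and returns a backward model with*

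$$\mathbb E\,\mathrm{KL}(P\,\|\,\widehat P)\le\varepsilon.$$

*The model can be evaluated and sampled in time $\pi$.*

A conditional sampling oracle can produce a branching sample. Theorem 1 therefore recovers the learnability result of Liu & Moitra (2025) under weaker access, with KL error in place of total variation. It also covers full-rank models with $\sigma_{t,j}\le Aj^{-p}$ for a sufficiently large absolute constant $p$. For these, $S=\mathrm{poly}(A,C,|\Sigma|,1/\varepsilon)$ satisfies the hypothesis.

To predict lengths, store the age-$t$ futures $f_1,\dots,f_N$ of $N$ further ordinary trajectories. Weight each by how well it explains the observed prefix:

$$\widehat q(r\mid v)\ \propto\ \sum_{j=1}^N\widehat P(v\mid f_j)\,\mathbb 1\{R(f_j)=r\}. \tag{7}$$

Here $\widehat P(v\mid f)$ is a product of backward conditionals. If all weights vanish, the prediction is arbitrary. Terminated prefixes are assigned remaining length zero.

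**Corollary 1 (Length prediction).** *After enlarging $\pi$, the predictor (7) with a suitable $N\le\pi$ satisfies, at every age $t$,*

$$\mathbb E\,\mathbb E_{v\sim\mu_t}\mathrm{TV}\big(\widehat q(\cdot\mid v),p^\star(\cdot\mid v)\big)\le\varepsilon.$$

*Hence $\mathbb E\,\mathcal E_Q\le\alpha C\varepsilon$ whenever $Q$ is at most $\alpha$ times a mixture of the laws $\mu_t$.*

The predictor makes no calls to the generator at deployment. The proofs are given in Appendix B.

## 4 HOW MUCH BRANCHING IS NEEDED

**How many continuations.** Theorem 1 uses polynomially many futures per prefix. At fixed rank, two are enough.

**Theorem 2 (Two futures).** *Suppose that $P$ has rank at most $S$. From an $(n,2)$-branching sample, one can compute a backward model with $\mathbb E\|P-\widehat P\|_1\le\varepsilon$. The sample size and running time are $(2SC/\varepsilon)^{O(S)}|\Sigma|^{O(1)}$. The guarantee of Corollary 1 is attainable at a cost of the same form.*

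**Where to branch.** Branching cannot skip a long range of ages. We use the standard assumption that learning parities with noise (LPN) is hard (Blum et al., 1993), in the following form. Let $\xi$ be uniform in $\{0,1\}^d$. Samples are pairs $(u,\langle\xi,u\rangle\oplus e)$, with $u$ uniform and $e\sim\mathrm{Bernoulli}(1/4)$. No polynomial-time algorithm predicts $\langle\xi,u\rangle$ at a fresh $u$ with probability at least $2/3$.

**Proposition 1 (Gaps in branching).** *Let $d\ge C^{\Omega(1)}$ and $t_0+d+2\le C/2$. Allow a learner to branch adaptively at all observed prefixes with ages outside $(t_0,t_0+d]$. Under the LPN assumption, no polynomial-time learner achieves $\mathbb E\,\mathcal E_Q\le C/100$, with $Q=\mu_{t_0+d}$, for every three-token model of rank at most two.*

This adapts the known reduction of Kearns et al. (1994) and Mossel & Roch (2006). It covers learners that use only ordinary trajectories. Together with Theorem 2, it shows that, under LPN, the number of futures per prefix needed for polynomial-time length prediction is exactly two at every fixed rank $S\ge2$.

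## 5 CONCLUSION AND FUTURE WORK

One non-adaptive round of branching makes all low-rank language models learnable in polynomial time. Branching thus supplies a representation that ordinary trajectories can hide from every efficient learner.

The result has limits. The polynomial has high degree, so BaRe is not a practical training procedure as stated. We do not claim that deployed LLMs satisfy the rank hypothesis. The result does not cover unseen prompts, since rank does not restrict how a prompt determines the initial state. The main open questions are whether two futures suffice for time polynomial in $S$, and whether a constant amount of misspecification can be tolerated.

## REPRODUCIBILITY STATEMENT

This paper is theoretical. Appendix B contains all parameter choices and proofs.

## A RELATED WORK AND DISCUSSION

**Learning Sequence Models.** The closest result is that of Liu & Moitra (2025). From it we take the idea of controlling accumulated error by relative-entropy projection, whose geometry goes back to Csiszár (1975). They use queries to construct sets that approximately contain the true states, and project onto them while sampling. We project scores of futures while learning, onto a space that need not contain the true likelihood ratios. Lemma 2 supplies the missing inequality on average. Representing a state by test means is due to Littman et al. (2001). Golowich et al. (2025) learn a different class, models of low logit rank, using logit queries. Voitovych et al. (2026) show advantages of conditional sampling in online learning with a simulator.

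**Branching and Test Discovery.** BranD, Lei et al. (2026), and Zou et al. (2026) study how to allocate rollouts among prefixes. Samples that share some coordinates also underlie the Fourier algorithms of Goldreich & Levin (1989) and Kushilevitz & Mansour (1993). Those algorithms use the uniform distribution, where orthogonality controls error propagation. Growing a test set until a consistency condition holds follows Angluin (1987) and multicalibration (Hébert-Johnson et al., 2018). The determinant potential is standard in linear bandits (Abbasi-Yadkori et al., 2011). Theorem 2 uses state merging in the spirit of Ron et al. (1998), applied to futures, with distances measured from sibling continuations.

## B PROOFS

### B.1 Parameters and Preliminaries

Throughout, $O(\cdot)$ hides absolute constants. Let $\eta=\varepsilon/(c_0C)$ for a large absolute constant $c_0$, and set

$$\gamma=\frac{\eta}{|\Sigma|},\qquad K=\frac S{\eta^2},\qquad H=\log\frac{2K}\gamma,\qquad\beta=\frac\eta{K+H}.$$

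Let $n$ be the least positive integer for which $\omega=\sqrt{S\log(n+1)/n}$ satisfies $(K+\sqrt S H)\,\omega\le\eta$. Set

$$B=\frac{5n}\gamma,\qquad\lambda=\Big(\frac\eta{B\sqrt n}\Big)^4.$$

Let $J$ be the least positive integer with

$$J\log2>S\log(1+n^2J/\lambda)+1. \tag{8}$$

Finally, set

$$\Lambda=n\sqrt{6J/\lambda},\qquad\delta=\gamma^2/\Lambda,\qquad\zeta=\delta\sqrt{\beta/(2n)}.$$

These parameters and their reciprocals are polynomially bounded. They satisfy

$$\Lambda\ge K,\qquad 4\delta^2n^2J\le\lambda,\qquad B\delta\le\eta.$$

Assume that $P$ has $\zeta$-rank at most $S$.

**Consequences of Low Rank.** For *independent* $v\sim\mu_t$ and $f\sim\nu_t$,

$$\mathbb E\,\ell_f(v)^2=\sum_j\sigma_{t,j}^2\le S+\zeta^2\le2S. \tag{9}$$

Let $\ell^\circ$ be the rank-$S$ truncation of $\ell$. Let $\mathcal L_t$ be the span of the functions $\ell_f^\circ$, which has dimension at most $S$. Define $d_t(v)^2=\mathbb E_{f\sim\nu_t}(\ell_f(v)-\ell^\circ_f(v))^2$, so that $\mathbb E\,d_t(v)^2\le\zeta^2$.

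For any test $g$, the function $\psi_g^\circ=\mathbb E_{f\sim\nu_t}[g(f)\ell_f^\circ]$ lies in $\mathcal L_t$. By Cauchy–Schwarz,

$$|\psi_g(v)-\psi_g^\circ(v)|\le d_t(v). \tag{10}$$

Neither $\mathcal L_t$ nor $d_t$ depends on the data.

**The Good Event.** Let $\mathcal G_t$ be the event that $d_t(v_i)\le\delta$ for all $i$ and that every batch average in stage $t$ is within $\delta$ of its conditional mean.

The functions averaged over a batch depend only on the prefixes, on lower-numbered batches, and on stages $t+1,\dots,C-1$. They take values in $[-1,1]$ by Lemma 1 below. Apply Hoeffding's inequality conditionally to each average, and Markov's inequality to $d_t^2$. A union bound gives

$$\Pr(\mathcal G_t)\ge1-\beta$$

for batches of size $O(\delta^{-2}\log(nJ|\Sigma|/\beta))$. This fixes $m$.

### B.2 Properties of the Fit

The targets (5) satisfy $x_i\ge\gamma$ and $\sum_ix_i\le(1+\gamma)n$.

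**Lemma 1 (Fit).** *For any such $x$ and any $\Psi$, the output of $\mathrm{Fit}(\Psi,x)$ satisfies*

$$\|k\|_1\le(1+2\gamma)n,\qquad\|c\|_2^2\le\frac{6n}\lambda,\qquad\|\Psi^\top z\|_2\le4\sqrt{n\lambda},\qquad\|z\|_\infty\le B.$$

*Proof.* If $k_i>0$, then $\theta(k_i)\ge\log k_i$ by concavity of the logarithm. Hence $k_iz_i\le k_i\log(x_i/k_i)\le x_i-k_i$. If $k_i\le0$, then $z_i\ge1$, so $k_iz_i\le-|k_i|$. In both cases, $k_iz_i\le x_i-|k_i|$.

Since $\nabla\Phi=\lambda c-\Psi^\top z$ has norm at most $\sqrt{\lambda\gamma}$,

$$k^\top z=\lambda\|c\|_2^2-c^\top\nabla\Phi\ge\frac\lambda2\|c\|_2^2-\frac\gamma2.$$

Combining the two inequalities gives

$$\|k\|_1+\frac\lambda2\|c\|_2^2\le(1+2\gamma)n\le3n.$$

This proves the first two claims. The third follows from $\|\Psi^\top z\|_2\le\lambda\|c\|_2+\sqrt{\lambda\gamma}$.

If $k_i\ge\gamma$, then $x_i,k_i\in[\gamma,3n]$, so $|z_i|\le\log(3n/\gamma)\le B$. Otherwise,

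$$0\le z_i=\log(x_i/\gamma)+1-k_i/\gamma\le(x_i+|k_i|)/\gamma\le B.\qquad\square$$

There are at most $nJ$ tests per stage, so $\|c_t(f)\|_1\le\Lambda$ for every $f$. The median in (3) is $1$-Lipschitz in the maximum norm. With exact averages, it equals $a^\star$.

From here through B.4, $f$ denotes a future at age $t$, and $k(f),z(f)$ come from the selected iteration. On $\mathcal G_t$, for all $i$ and $f$,

$$|a_i(f)-a^\star(v_i,f)|\le\gamma^2,\qquad|k_i(f)-c_t(f)^\top\psi_t(v_i)|\le\gamma^2. \tag{11}$$

### B.3 The Residual Bound

**Lemma 2 (Average residual).** *On $\mathcal G_t$,*

$$\frac1n\sum_{i=1}^n\mathbb E_{f\sim P(\cdot\mid v_i)}\,z_i(f)\le4\eta.$$

*Proof.* Define $(M_j)_{ii'}=\mathbb E_{f\sim P(\cdot\mid v_i)}z^j_{i'}(f)/B$. The quantity to be bounded is $(B/n)\operatorname{tr}M_{j^\star}$. Write $A_j=\lambda I+\Psi_j\Psi_j^\top$, and let $\|\cdot\|$ be the operator norm.

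*Columns.* By (10), each entry of $\Psi_{J+1}$ is within $2\delta$ of the corresponding entry of a matrix of rank at most $S$. Thus its squared singular values beyond the first $S$ sum to at most $4\delta^2n^2J\le\lambda$. Each of the first $S$ is at most $n^2J$. Therefore

$$\log\det(A_{J+1}/\lambda)\le S\log(1+n^2J/\lambda)+1.$$

On the other hand, $A_1=\lambda I$ and

$$\frac{\det A_{j+1}}{\det A_j}=\det\big(I+\widehat M_j^\top A_j^{-1}\widehat M_j\big)\ge1+\|A_j^{-1/2}\widehat M_j\|^2.$$

By (8), some $j$ has $\|A_j^{-1/2}\widehat M_j\|\le1$. Fix this $j$. Since $\|M_j-\widehat M_j\|\le n\delta\le\sqrt\lambda$,

$$\|A_j^{-1/2}M_j\|\le2. \tag{12}$$

*Rows.* Each row of $M_j$ is an average of vectors $z^j(f)^\top/B$. Lemma 1 gives

$$\|M_jA_j^{1/2}\|_F^2=\lambda\|M_j\|_F^2+\|M_j\Psi_j\|_F^2\le\lambda n^2+\frac{16\lambda n^2}{B^2}\le4\lambda n^2. \tag{13}$$

*Trace.* Write $M_j^2=(M_jA_j^{1/2})(A_j^{-1/2}M_j)$. By (12) and (13), $\|M_j^2\|\le4n\sqrt\lambda$. Every complex eigenvalue of $M_j$ therefore has modulus at most $2\sqrt n\,\lambda^{1/4}=2\eta/B$. It follows that $(B/n)\operatorname{tr}M_j\le2\eta$.

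The choice of $j^\star$ gives $\operatorname{tr}M_{j^\star}\le\operatorname{tr}M_j+2n\delta$. Since $B\delta\le\eta$, the claim follows. $\square$

The bound does not depend on the accuracy of $h_{t+1}$. This is why errors from completed stages are not amplified.

### B.4 From Sampled Prefixes to the Population

Let $\mathbb P_n$ and $\mathbb P$ denote averaging over $v_1,\dots,v_n$ and over $\mu_t$, respectively.

**Lemma 3 (Generalization).** *Let either $w_f=1$ for all $f$, or $w_f=\ell_f$ for all $f$. Let $\varphi_f:\mathbb R\to[-W,W]$ be nondecreasing and $(1/\gamma)$-Lipschitz, possibly depending on the data. Then*

$$\mathbb E\,\mathbb E_{f\sim\nu_t}\Big|(\mathbb P_n-\mathbb P)\big[w_f\,\varphi_f(c_t(f)^\top\psi_t)\big]\Big|\le O\Big(W\omega\sqrt{\mathbb E_f\mathbb Pw_f^2}\Big)+2\gamma.$$

*Proof.* By (10), $c_t(f)^\top\psi_t$ is pointwise within $\Lambda d_t$ of some $u_f\in\mathcal L_t$. Since $\mathbb E_fw_f(v)=1$ for every $v$, replacing it by $u_f$ costs at most $2\Lambda\zeta/\gamma\le2\gamma$ in expectation.

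Fix $f$. The sets $\{v:u(v)>b\}$, with $u\in\mathcal L_t$ and $b\in\mathbb R$, have VC dimension at most $S+1$. By Sauer's lemma, they induce at most $(n+1)^{S+1}$ subsets of the sample. Symmetrization and the maximal inequality for finitely many Rademacher sums give

$$\mathbb E\sup_{u,b}\big|(\mathbb P_n-\mathbb P)[w_f\mathbb 1\{u>b\}]\big|\le2\sqrt{\frac{2\,\mathbb Pw_f^2\,\log\big(2(n+1)^{S+1}\big)}n}=O\Big(\omega\sqrt{\mathbb Pw_f^2}\Big).$$

Now write $\varphi_f(u_f)=-W+\int_{-W}^W\mathbb 1\{\varphi_f(u_f)>b\}\,db$. Each indicator here belongs to the class above, as does the constant function $1$. Integrating over $b$ and averaging over $f$ proves the claim. $\square$

**Lemma 4 (One stage).** *For every $t<C$,*

$$\mathbb E\,\mathbb E_{v\sim\mu_t}\mathbb E_{f\sim\nu_t}\,h_t(v,f)\le1+O(\eta), \tag{14}$$

$$\mathbb E\,\mathbb E_{vf\sim P}\log\frac{a^\star(v,f)}{s_t(f)\,h_t(v,f)}\le O(\eta). \tag{15}$$

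*Proof.* On $\mathcal G_t$, (11) gives $h_t(v_i,f)\le|k_i(f)|+\gamma+\gamma^2$. By Lemma 1, $\mathbb P_nh_t(\cdot,f)\le1+4\gamma$. The complement of $\mathcal G_t$ contributes at most $K\beta\le\eta$. Lemma 3, with $w_f=1$, $\varphi_f=\operatorname{clip}$, and $W=K$, now proves (14).

For (15), first replace $v\sim\mu_t$ by a uniformly chosen sampled prefix.

- The expectation of $\log a^\star$ is unchanged, because $a^\star$ is independent of the data at age $t$.
- The expectation of $\log(s_th_t)$ changes by $O(\eta)$. This follows from (9) and Lemma 3, with $w_f=\ell_f$, $\varphi_f=\log(s_t(f)\operatorname{clip}(\cdot))$, and $W=2H$.

The logarithm in (15) is at most $2H$, so the complement of $\mathcal G_t$ contributes at most $2H\beta\le2\eta$.

On $\mathcal G_t$, (11) and $s_t\ge\gamma$ give $a^\star(v_i,f)/s_t(f)\le x_i(f)$. Using (11) again, together with $\theta(k)\le\log\max\{k,\gamma\}$ and $\log y\le\sqrt y$,

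$$\log h_t(v_i,f)\ge\log\operatorname{clip}(k_i)-\gamma\ge\theta(k_i)-\sqrt{|k_i|/K}-\gamma.$$

Hence

$$\log\frac{a^\star(v_i,f)}{s_t(f)h_t(v_i,f)}\le z_i(f)+\sqrt{|k_i(f)|/K}+\gamma.$$

Average over $i$ and $f\sim P(\cdot\mid v_i)$. The first term contributes at most $4\eta$ by Lemma 2. For the second, Cauchy–Schwarz, (9), and Lemma 1 give

$$\mathbb E\,\frac1n\sum_i\mathbb E_{f\sim\nu_t}\Big[\ell_f(v_i)\sqrt{|k_i(f)|/K}\Big]\le\sqrt{2S\cdot3/K}=\sqrt6\,\eta.\qquad\square$$

### B.5 Proof of Theorem 1

Draw a response $X\sim P$ independently of the data. Let $V_t$ and $Y_t$ be its prefix and future at age $t$. By (4), the definition of $a^\star$, and $h_C=1$, the scores telescope:

$$\log\frac{P(X)}{\widehat P(X)}=\log h_0(V_0,Y_0)+\sum_{t=0}^{C-1}\left[\log\frac{a^\star(V_t,Y_t)}{s_t(Y_t)\,h_t(V_t,Y_t)}+\log Z_t(Y_{t+1})\right]. \tag{16}$$

The prefix $V_0$ is deterministic. Thus (14) and $\log y\le y-1$ bound the expectation of the first term by $O(\eta)$. Inequality (15) bounds the first term in each bracket.

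It remains to bound the normalizers. On $\mathcal G_t$, (11) gives

$$Z_t(f)\le|\Sigma|(\gamma+\gamma^2)+\frac1n\sum_i\sum_oP(o\mid v_i)\,h_{t+1}(v_io,f).$$

Always, $Z_t\le K+\eta$. The prefixes $v_i$ are independent of $h_{t+1}$, so

$$\mathbb E\,Z_t(Y_{t+1})\le O(\eta)+\mathbb E\,\mathbb E_{v\sim\mu_{t+1}}\mathbb E_{f\sim\nu_{t+1}}h_{t+1}(v,f)\le1+O(\eta).$$

The last step uses (14), which is trivial at age $C$. Hence $\mathbb E\log Z_t(Y_{t+1})\le O(\eta)$. Summing in (16) gives $\mathbb E\,\mathrm{KL}(P\|\widehat P)=O(C\eta)$, which is at most $\varepsilon$ for large $c_0$.

For the running time, $\Phi$ is $\lambda$-strongly convex and $(\lambda+n^2J/\gamma)$-smooth, and its gradient at zero is polynomially bounded. Each call to Fit therefore takes polynomial time.

Given the stored measurements, $x(of)$ is computed from $o$ and $c_{t+1}(f)$ alone. Evaluating a coefficient vector, a test, or a backward conditional thus takes one right-to-left pass with at most $C$ calls to Fit. Training uses polynomially many such evaluations, and sampling uses $C$ of them. $\square$

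### B.6 Proof of Corollary 1

Fix $t$ and any backward model $\widehat P$. Let $e_r$ be the $r$-th coordinate vector in $\mathbb R^C$, and define

$$\widehat b(v)=\frac1N\sum_j\widehat P(v\mid f_j)\,e_{R(f_j)},\qquad \widetilde b(v)=\frac1N\sum_jP(v\mid f_j)\,e_{R(f_j)},\qquad b(v)=\mathbb E\,\widetilde b(v).$$

Then $b(v)$ is $\mu_t(v)$ times the conditional law of $R(f)$. The triangle inequality gives

$$\mathbb E\sum_v\|\widehat b(v)-\widetilde b(v)\|_1\le\mathbb E_{f\sim\nu_t}\|\widehat P(\cdot\mid f)-P(\cdot\mid f)\|_1\le2\|P-\widehat P\|_1.$$

Since $P(v\mid f)=\mu_t(v)\ell_f(v)$, a variance bound, Cauchy–Schwarz, and (9) give

$$\mathbb E\sum_v\|\widetilde b(v)-b(v)\|_1\le\mathbb E_{v\sim\mu_t}\sum_r\sqrt{\frac{\mathbb E_{f\sim\nu_t}[\ell_f(v)^2\mathbb 1\{R(f)=r\}]}N}\le\sqrt{\frac{2SC}N}.$$

The total variation between the normalizations of $\widehat b(v)$ and $b(v)$ is at most $\|\widehat b(v)-b(v)\|_1/\mu_t(v)$. If $\widehat b(v)=0$, this bound equals one and holds for any prediction. Terminated prefixes contribute no error. Therefore

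$$\mathbb E\,\mathbb E_{v\sim\mu_t}\mathrm{TV}(\widehat q,p^\star)\le2\|P-\widehat P\|_1+\sqrt{2SC/N}. \tag{17}$$

Apply Theorem 1 at accuracy $\varepsilon^2/32$, use Pinsker's inequality, and take $N\ge8SC/\varepsilon^2$. The risk bound follows because each summand in (1) is at most the total variation. $\square$

### B.7 Proof of Theorem 2

Keep $\eta=\varepsilon/(c_0C)$, and set $\rho=\sqrt{S/\eta}$ and $D=1+\lceil(5+2\rho/\eta)^S\rceil$. We construct maps $\kappa_t$ that assign futures at age $t$ to at most $D$ *classes*. The map $\kappa_C$ is constant.

*Measuring distances.* Given $\kappa_{t+1}$, define the *cell* of a future $of$ to be $b=(o,\kappa_{t+1}(f))$. For a cell of positive probability, let $r_b(v)=P(b\mid v)/\nu_t(b)$. This is the conditional mean of the likelihood ratio over the cell. It therefore lies in $\mathcal L_t$, and $\mathbb E_b\|r_b\|^2\le S$, with norms in $L^2(\mu_t)$.

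Two continuations of one random prefix fall in cells $b$ and $b'$ with probability

$$\nu_t(b)\,\nu_t(b')\,\langle r_b,r_{b'}\rangle.$$

Put $\tau=\eta/(D|\Sigma|)$. By Hoeffding's inequality, $\mathrm{poly}(1/\tau)$ pairs give the following estimates with probability at least $1-\eta$:

- every cell probability, to within $\tau$;
- all norms $\|r_b\|$ and distances $\|r_b-r_{b'}\|$, to within $\eta$, among cells of estimated probability at least $2\tau$.

Condition on these estimates being accurate at all ages. Failure contributes at most $2C\eta$ to the final error.

*Merging cells.* Put a cell in a single exceptional class if its estimated probability is below $2\tau$ or its estimated norm exceeds $\rho+\eta$. This class has probability at most $3\eta+S/\rho^2=4\eta$.

Among the other cells, choose a maximal set of centers whose pairwise estimated distances exceed $2\eta$. Assign each cell to a center within estimated distance $2\eta$. The centers are $\eta$-separated in a ball of radius $\rho+2\eta$ and dimension at most $S$. A volume comparison shows that there are at most $D-1$ of them. This defines $\kappa_t$. If inaccurate estimates produce more centers, the algorithm returns an arbitrary model.

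Each non-exceptional class has diameter at most $6\eta$. Since $P(v\mid b)=\mu_t(v)r_b(v)$, the conditional laws of the prefix satisfy

$$\mathbb E_b\|P(\cdot\mid b)-P(\cdot\mid\kappa_t(b))\|_1\le6\eta+2\cdot4\eta=14\eta. \tag{18}$$

*The model.* Let $\overline P$ generate each token from its true conditional law given the class of the tokens that follow it. By backward induction, cells and classes have the same marginal laws under $\overline P$ and $P$.

Let $\overline\nu_t$ be the law of the future under $\overline P$, and define

$$P^{(t)}(vf)=P(v\mid\kappa_t(f))\,\overline\nu_t(f).$$

Then $P^{(C)}=P$ and $P^{(0)}=\overline P$. Split at age $t$, the distribution $P^{(t+1)}$ equals $P(v\mid b)\,\overline\nu_t(f)$, where $b$ is the cell of $f$. Hence (18) gives $\|P^{(t+1)}-P^{(t)}\|_1\le14\eta$.

Obtain $\widehat P$ by replacing the cell probabilities in $\overline P$ with their empirical estimates. These have $\ell_1$ error at most $\eta$. The resulting conditionals therefore have average $\ell_1$ error at most $2\eta$ at each age. In total, $\mathbb E\|P-\widehat P\|_1\le18C\eta\le\varepsilon$.

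The cost is polynomial in $C$, $D$, $|\Sigma|$, and $1/\eta$. The length guarantee follows from (17). $\square$

### B.8 Proof of Proposition 1

Consider a generator that emits $t_0$ zeros, then a uniform $u\in\{0,1\}^d$, then the bit $y=\langle\xi,u\rangle\oplus e$. If $y=0$, it next emits EOS. Otherwise, it emits zeros until the cap. At each age there are at most two distinct continuation laws, so the rank is at most two.

A continuation from an age at most $t_0$ can be produced from one fresh LPN sample. A continuation from an age above $t_0+d$ is determined by its prefix. Every permitted query can therefore be simulated.

At age $t_0+d$, consider the thresholds $2\le r<C-t_0-d$. There are at least $C/2$ of them. At each, $F_v(r)=3/4$ if $\langle\xi,u\rangle=0$, and $F_v(r)=1/4$ otherwise.

Predict the parity by comparing the average of $\widehat F(r\mid v)$ over these thresholds with $1/2$. By Jensen's inequality, a wrong prediction implies squared CDF error at least $(C/2)/16=C/32$. Expected risk at most $C/100$ would thus give error probability at most $0.32<1/3$, contradicting the LPN assumption. $\square$
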